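# Exact Identifiability and Minimax Estimation of the Measurement Error Variance With a Varying-Coefficient Instrument

Claude

*Autonomous unpublished manuscript*

We study regression on a predictor $X$ observed with additive error, when an instrument is linear in $X$ with coefficients that are unknown functions of error-free covariates $Z$. The errors in the surrogate and the instrument are independent, with unknown distributions and finite variances. The instrument slope is nonsingular, and the response model is unrestricted. Carroll, Ruppert, Crainiceanu, Tosteson, and Karagas (2004) gave a sufficient moment condition for identifying the measurement error variance. Our main result is the exact identified set. For scalar $X$, identification can fail only if three things occur together: $X$ is normal and independent of the response given $Z$, the squared instrument slope is affine in $1/\mathrm{var}(X|Z)$, and one of the errors has a normal factor. We also find the identified set for vector $X$ having an exponential moment given $Z$. We then consider $d$-dimensional $Z$ with density bounded above and below, observable regression functions of Hölder smoothness $s$, bounded fourth moments, and a lower bound on the strength of identification. Uniform root-$n$ estimation of the error variance is possible if and only if $s\ge d/4$. If the density of $Z$ also has smoothness $s$, the minimax rate is $n^{-\min\{1/2,\,4s/(4s+d)\}}$.

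KEY WORDS: Characteristic function; Identified set; Instrumental variable; Measurement error; Minimax rate; $U$-statistic.

## 1. INTRODUCTION

### 1.1 Background and Problem Statement

Most corrections for measurement error in nonlinear regression need the error variance. Without replicates, it must be learned from another source, such as an instrument. Throughout, $Y$ is the response, $X$ the unobserved predictor, $W$ its surrogate, $S$ the instrument, and $Z$ a vector of covariates observed exactly.

Carroll, Ruppert, Crainiceanu, Tosteson, and Karagas (2004), hereafter CRCTK, considered scalar $X$ and an instrument that is linear in $X$ with unknown coefficients. Their Theorem 2 identifies the error variance when the errors are independent and the regression function is correlated with some power of $X-E(X)$. They showed that this condition can fail for a nonconstant regression function. Their Theorems 3 and 4 give root-$n$ estimators when the coefficients depend on a scalar $Z$. These require the same power to work at every value of $Z$, and a kernel expansion of the kind available for twice-differentiable functions.

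Two questions remain. Exactly when is the error variance identified, and how well can it be estimated? We answer both, under the conditions stated in the abstract.

The key is a contrast of four observations for which valid instruments can be built by symmetry. It gives a closed formula for the error variance that uses any dependence of $Y$ on a scalar $X$, and any nonnormality of $X$, without our knowing which is present. The formula is a ratio of polynomials in observable regression functions. This lets us estimate it at the optimal rate in every dimension.

### 1.2 Outline

Section 2 states the model, reviews earlier work, and gives the identifiability results. Section 3 constructs the estimators and gives a matching lower bound. Section 4 is a summary. The longer proofs are in the Appendix.

## 2. MODEL AND IDENTIFIABILITY

### 2.1 Introduction

We observe $O=(Y,W,S,Z)$, where $Y$ is real and $X$, $W$, and $S$ take values in $\mathbb R^p$.

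**Assumption 1.** For measurable functions $\alpha_0(\cdot)$ and $A(\cdot)$,

$$W=X+U,\qquad S=\alpha_0(Z)+A(Z)X+\nu. \tag{1}$$

The vectors $U$, $\nu$, and $(Y,X,Z)$ are mutually independent. The errors $U$ and $\nu$ have mean 0 and finite covariance matrices $\Sigma_u$ and $\Sigma_\nu$. Almost surely, $\Sigma_x(Z)=\mathrm{var}(X|Z)$ is finite, and both $\Sigma_x(Z)$ and $A(Z)$ are nonsingular.

When $p=1$ we write $\alpha_1$, $\sigma_x^2$, and $\sigma_u^2$. This case is the varying-coefficient model of CRCTK (their Assumption 3), without smoothness conditions.

A *structure* is a specification of the functions and distributions in Assumption 1. Two structures are *equivalent* if they give $O$ the same distribution. The *identified set* of a parameter is the set of its values over all structures equivalent to the true one, and the parameter is *identified* if this set is a point. Further assumptions are imposed only on the true structure. A vector $V$ *has an exponential moment* if $Ee^{c|V|}<\infty$ for some $c>0$.

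Apart from CRCTK, the closest work concerns linear models. For scalar $X$ and no $Z$, Reiersøl (1950) showed that $(W,S)$ identifies the slope unless $X$ is normal and an error has a normal factor; see also Lewbel (2022). That case of our results is due to Reiersøl. Ben-Moshe (2021) obtained a necessary and sufficient condition for linear regression with several error-prone predictors, and a root-$n$ estimator based on derivatives of the log characteristic function. We take from these papers the idea that nonidentification comes from moving a normal component between predictor and errors. Our contrast is a finite-difference counterpart of their derivative arguments.

For nonlinear regression, Hausman, Newey, Ichimura, and Powell (1991) treated polynomials. Hu and Sasaki (2015) gave closed-form estimators when a second measurement has unknown location and scale. Hu and Schennach (2008) studied general instruments under injectivity conditions on conditional densities. Schennach and Hu (2013) dispensed with the instrument, assuming an additive independent regression error, a density for $X$, and nonvanishing characteristic functions. We know of no earlier description of the identified set for model (1), or of minimax rates for $\Sigma_u$ in it.

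### 2.2 Main Identifiability Results

Fix $z$, and let $O_1,\dots,O_4$ be independent draws from the distribution of $O$ given $Z=z$. Put $Y^\circ=\arctan Y$. For $\tau=(t_0,t_1,t_2)\in\mathcal T=[-1,1]^{1+2p}$ and $V\in\{W,S\}$, define

$$\Gamma_V(\tau,z)=E\Big[(V_1-V_2-V_3+V_4)\,e^{i\{t_0Y_1^\circ+t_1^T(W_1+W_2)+t_2^T(S_1+S_3)\}}\Big] \tag{2}$$

and

$$H_{VV'}(z)=\int_{\mathcal T}\Gamma_V(\tau,z)\Gamma_{V'}(-\tau,z)^T\,d\tau .$$

Changing the sign of $\tau$ conjugates (2). Hence these matrices are real, and $H_{WW}(z)$ is positive semidefinite. Let $\mathcal L(z)$ be its null space.

Write $\Sigma_w(z)=\mathrm{var}(W|Z=z)$ and $\Sigma_{sw}(z)=\mathrm{cov}(S,W|Z=z)$. With adj denoting the adjugate, which is 1 when $p=1$, set

$$D=\det H_{SS},\qquad N=D\,\Sigma_w-H_{WS}\,\mathrm{adj}(H_{SS})\,\Sigma_{sw}. \tag{3}$$

All of these functions of $z$ are determined by the distribution of $O$.

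To interpret $\mathcal L(z)$, let the columns of $B$ be a basis of a subspace of $\mathbb R^p$, and put

$$P=\Sigma_xB(B^T\Sigma_xB)^{-1}B^T. \tag{4}$$

Up to a constant, $(I-P)X$ is the residual from the linear regression of $X$ on $B^TX$. Call the subspace *inert at $z$* if, given $Z=z$, $B^TX$ is normal and independent of $\{Y,(I-P)X\}$. The zero subspace is inert by convention, with $P=0$.

**Assumption 2.** Either $p=1$, or $X$ has an exponential moment given $Z=z$, for almost every $z$.

**Lemma 1.** Under Assumption 1, the following hold for almost every $z$.

(a) Every inert subspace is contained in $\mathcal L(z)$.

(b) If $0\ne\lambda\in\mathcal L(z)$, then $\lambda^TX$ is normal and independent of $Y$ given $Z=z$.

(c) Under Assumption 2, $\mathcal L(z)$ is inert, and so is the largest inert subspace.

The proof is in Appendix A.1.

**Theorem 1.** Under Assumption 1, $D(Z)\ge0$ and

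$$N(Z)=D(Z)\,\Sigma_u\quad\text{almost surely}. \tag{5}$$

Moreover, $D(z)>0$ if and only if $\mathcal L(z)=\{0\}$. In particular, $D(z)>0$ if no nonzero linear combination of $X$ is both normal and independent of $Y$ given $Z=z$. If $\Pr\{D(Z)>0\}>0$, then $\Sigma_u$, $\Sigma_\nu$, $\alpha_0(\cdot)$, $A(\cdot)$, $E(X|Z)$, and $\Sigma_x(\cdot)$ are identified.

*Proof.* Given $Z=z$, we have $S-AW=\alpha_0+\nu-AU$, and the contrast in (2) removes $\alpha_0$. Interchange $U_1$ with $U_2$, and $U_3$ with $U_4$. This preserves the joint distribution and the exponential in (2), but reverses the sign of $U_1-U_2-U_3+U_4$. Thus the $U$ contrast contributes 0 to the expectation. Interchanging $\nu_1$ with $\nu_3$, and $\nu_2$ with $\nu_4$, does the same for the $\nu$ contrast. Therefore

$$\Gamma_S=A\,\Gamma_W. \tag{6}$$

It follows that $H_{SS}=AH_{WW}A^T$, $H_{WS}=H_{WW}A^T$, and $D=(\det A)^2\det H_{WW}$. With Lemma 1(b), this proves the statements about $D$. Because $\Sigma_{sw}=A\Sigma_x$,

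$$H_{WS}\,\mathrm{adj}(H_{SS})\Sigma_{sw}=H_{WW}A^T\mathrm{adj}(A^T)\,\mathrm{adj}(H_{WW})\,\mathrm{adj}(A)A\Sigma_x=D\,\Sigma_x .$$

Since $\Sigma_w=\Sigma_x+\Sigma_u$, we obtain (5).

Finally, $E(X|Z)=E(W|Z)$. Once $\Sigma_u$ is known, so are $\Sigma_x=\Sigma_w-\Sigma_u$, $A=\Sigma_{sw}\Sigma_x^{-1}$, $\alpha_0=E(S-AW|Z)$, and $\Sigma_\nu=\mathrm{var}(S|Z)-A\Sigma_xA^T$. ∎

When $D(Z)=0$ almost surely, $\Sigma_u$ may still be identified, because the error distributions cannot change with $Z$. The next theorem accounts for all of the information in the model.

**Theorem 2.** Under Assumptions 1 and 2, the identified set of $\Sigma_u$ consists exactly of the matrices $\Sigma_u+\Delta$, where $\Delta$ is symmetric and satisfies the following conditions.

(i) Almost surely, $\Sigma_x(Z)-\Delta$ is positive definite and the columns of $\Sigma_x(Z)^{-1}\Delta$ lie in $\mathcal L(Z)$.

(ii) The matrix

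$$\Omega(Z)=\Sigma_{sw}(Z)\big[\{\Sigma_x(Z)-\Delta\}^{-1}-\Sigma_x(Z)^{-1}\big]\Sigma_{sw}(Z)^T$$

is almost surely equal to a constant $\Omega$.

(iii) With $\phi_U$ and $\phi_\nu$ the characteristic functions of the errors, both $\phi_U(t)e^{-t^T\Delta t/2}$ and $\phi_\nu(t)e^{t^T\Omega t/2}$ are characteristic functions.

The proof is in Appendix A.2. We say that a variable has a *normal factor of variance $v$* if its distribution is the convolution of $\mathrm N(0,v)$ with another distribution.

**Corollary 1.** Suppose that $p=1$ and Assumption 1 holds. For $\delta\neq0$, the value $\sigma_u^2+\delta$ is in the identified set if and only if all of the following hold:

(a) almost surely, $X$ is normal and independent of $Y$ given $Z$;

(b) $\alpha_1^2(Z)=\rho\{1-\delta/\sigma_x^2(Z)\}$ almost surely, for a constant $\rho>0$;

(c) $\nu$ has a normal factor of variance $\rho\delta$ if $\delta>0$, and $U$ has a normal factor of variance $-\delta$ if $\delta<0$.

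If $\sigma_x^2(Z)$ is not almost surely constant, the identified set has at most two points.

*Proof.* By Lemma 1, (i) says that (a) holds and $\sigma_x^2>\delta$. Here $\Omega(Z)=\delta\alpha_1^2\sigma_x^2/(\sigma_x^2-\delta)$. Thus (ii) together with $\sigma_x^2>\delta$ is equivalent to (b), with $\Omega=\rho\delta$. Condition (iii) then becomes (c). If $\sigma_x^2(Z)$ is not constant, (b) determines both $\rho$ and $\delta$. ∎

We make three comments.

1. For scalar $X$, any conditional dependence of $Y$ on $X$, on any set of $Z$ values of positive probability, gives identification. This contains Theorem 2 of CRCTK and covers the heavy-tailed example in their Appendix A.5. No moment of $Y$ is needed, and only two moments of the other variables. Their Theorem 1, which assumes uncorrelated rather than independent errors, is a separate result.

2. Two-point identified sets occur. Let $Z$ be uniform on $[0,1]$, $X|Z\sim\mathrm N(0,2+Z)$, $\alpha_1^2(Z)=1-1/(2+Z)$, $U\sim\mathrm N(0,1)$, and $\nu\sim \mathrm N(0,2)$. Let $Y$ be independent of everything else. The identified set of $\sigma_u^2$ is $\{1,2\}$.

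3. One scalar response can identify the whole matrix $\Sigma_u$. Suppose that Assumption 2 holds and $E|Y|<\infty$. If $\mathcal L(z)\neq\{0\}$, then by Lemma 1(c), $E(Y|X,Z=z)$ depends on $X$ only through $(I-P)X$. So $\Sigma_u$ is identified if, with positive probability, the regression function cannot be written in terms of $p-1$ linear combinations of $X$. An example is $E(Y|X)=X_1X_2$ with $X$ bivariate normal.

### 2.3 The Regression Function

Once the instrument equation is identified, the argument of Kotlarski (1967), as extended by Evdokimov and White (2012), recovers the regression function.

**Corollary 2.** Suppose that Assumption 1 holds, along with one of the following:

(a) $U$ has an exponential moment;

(b) $X$ has an exponential moment given $Z=z$, for almost every $z$;

(c) the characteristic function of $W$ given $Z=z$ has no zeros, for $z$ in a set of positive probability.

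If $\Sigma_u$ is identified, so is the distribution of $(Y,X,Z)$. If $p=1$, the conditional distribution of $Y$ given $(X,Z)$ is identified whether or not $\sigma_u^2$ is.

The proof is in Appendix A.3.

## 3. ESTIMATING THE ERROR VARIANCE

### 3.1 Assumptions

We now have $n$ independent copies of $O$, with $Z\in[0,1]^d$. For $s>0$, put $\ell=\lceil s\rceil-1$. The Hölder norm $\|h\|_s$ is the largest of the suprema of the derivatives of $h$ of orders $0,\dots,\ell$ and the $(s-\ell)$-Hölder constants of the derivatives of order $\ell$.

Let $\mathcal G$ be the set of functions

$$g(O)=\pi(W,S)\exp\{i(t_0Y^\circ+t_1^TW+t_2^TS)\},$$

where $\tau\in\mathcal T$ and $\pi$ is a monomial of degree at most 2. Write $\mu_g(z)=E\{g(O)|Z=z\}$.

**Assumption 3.** Assumption 1 holds and, for a constant $M$:

(a) $Z$ has a density $f$ with $1/M\le f\le M$ on $[0,1]^d$;

(b) $E(|W|^4+|S|^4\,|\,Z)\le M$;

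(c) $\|\mu_g\|_s\le M$ for all $g\in\mathcal G$;

(d) $E\{D(Z)\}\ge1/M$.

Let $\mathcal P(s,M)$ be the class of these structures, and $\mathcal P_0(s,M)$ the subclass with $\|f\|_s\le M$. Part (d) is a uniform version of the condition in Theorem 1, and it allows $D$ to vanish on part of the cube. Our estimators use $s$ but not $M$. Define

$$\rho_n=n^{-\min\{1/2,\;4s/(4s+d)\}}.$$

Each coordinate of (2) is a signed sum of products of four functions $\mu_g$, counting $\mu_1\equiv1$ as a factor. Put $r=8p+2$. After padding with further factors $\mu_1$, both $D(z)$ and the entries of $N(z)$ are fixed finite signed sums of terms

$$\int_{\mathcal T^p}\prod_{j=1}^r\mu_{g_j}(z)\,d\tau_1\cdots d\tau_p, \tag{7}$$

where the $g_j\in\mathcal G$ depend on $\tau_1,\dots,\tau_p$. By (5), for any weight $w$ bounded above and away from 0,

$$\Sigma_u=\int N(z)w(z)\,dz\Big/\int D(z)w(z)\,dz. \tag{8}$$

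It is therefore enough to estimate

$$\theta=\int w(z)\prod_{j=1}^r\mu_{g_j}(z)\,dz \tag{9}$$

for a convenient $w$, which need not be known. Given an estimator $\hat\theta$, we integrate and sum as in (7) and take real parts. This gives estimators $\hat N$ and $\hat D$ of the numerator and denominator of (8). We set $\hat\Sigma_u=\hat N/\hat D$, or 0 if $\hat D=0$.

### 3.2 Smooth Designs

Here we take $w=f^r$. We use projection $U$-statistics, in the tradition of work on integral functionals by Bickel and Ritov (1988), Birgé and Massart (1995), and Kerkyacharian and Picard (1996). Discarding terms in which several resolutions are high at once is an idea of Robins, Li, Tchetgen, and van der Vaart (2008).

Partition $[0,1]^d$ into dyadic cubes of side $2^{-l}$, and let $Q_l(z)$ be the cube containing $z$. Fix an orthonormal basis of the polynomials of degree at most $\ell$ on the unit cube, and let $q$ be its size. Let $b_Q$ be this vector of polynomials transplanted affinely to $Q$. The kernel

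$$K_l(z,z')=2^{ld}\,I\{z'\in Q_l(z)\}\,b_{Q_l(z)}(z)^Tb_{Q_l(z)}(z')$$

defines the orthogonal projection onto piecewise polynomials, which we also denote by $K_l$. Set

$$J=\Big\lfloor\frac{2\log_2n}{4s+d}\Big\rfloor,\qquad J_0=\min\Big(J,\Big\lfloor\frac{\log_2n}{d}\Big\rfloor\Big),\qquad\kappa=J-J_0 .$$

Let $K^{(0)}=K_{J_0}$ and $K^{(k)}=K_{J_0+k}-K_{J_0+k-1}$ for $1\le k\le\kappa$. For $\mathbf k\in\{0,\dots,\kappa\}^r$, let $T_{\mathbf k}$ be the average, over all ordered $r$-tuples of distinct indices, of

$$\int\prod_{j=1}^rK^{(k_j)}(z,Z_{i_j})\,g_j(O_{i_j})\,dz .$$

Let $\Lambda$ contain those $\mathbf k$ that have at most two nonzero coordinates or satisfy $\sum_jk_j\le\kappa$. Define

$$\hat\theta=\sum_{\mathbf k\in\Lambda}T_{\mathbf k}. \tag{10}$$

If $s\ge d/4$, then $\kappa=0$ and (10) has one term.

**Theorem 3.** For every $s>0$, $d\ge1$, and $p\ge1$, the estimator based on (10) satisfies $\hat\Sigma_u-\Sigma_u=O_P(\rho_n)$ uniformly over $\mathcal P_0(s,M)$. If $s>d/4$, then for each structure in this class there is a square-integrable $\eta(O)$ with $E\{\eta(O)|Z\}=0$ such that

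$$n^{1/2}(\hat\Sigma_u-\Sigma_u)=n^{-1/2}\sum_{i=1}^n\eta(O_i)+o_P(1).$$

The proof is in Appendix A.5.

### 3.3 Rough Designs

The root-$n$ rate needs no smoothness of $f$. Newey and Robins (2018) obtained results of this type for functionals such as the expected conditional covariance. For the product (9), we project in $L^2(f)$ and absorb the determinants of the unknown Gram matrices into $w$. Determinant weights play a similar debiasing role in volume sampling (Dereziński and Warmuth 2017).

For a cube $Q$ of side $2^{-J}$, let

$$G_Q=2^{Jd}E\{I(Z\in Q)b_Q(Z)b_Q(Z)^T\},\qquad v_{Qj}=2^{Jd}E\{I(Z\in Q)b_Q(Z)g_j(O)\}.$$

Take $w=(\det G_Q)^rf$ on $Q$, and define

$$\theta_J=\sum_QE\Big\{I(Z\in Q)\prod_{j=1}^rb_Q(Z)^T\mathrm{adj}(G_Q)\,v_{Qj}\Big\}. \tag{11}$$

Each entry of $\mathrm{adj}(G_Q)$ is a signed sum of products of $q-1$ entries of $G_Q$. Expanding (11) therefore gives a fixed finite signed sum of terms

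$$\sum_Q2^{-Jd}\prod_{j=1}^{1+rq}E\{2^{Jd}I(Z\in Q)u_{Qj}(O)\}, \tag{12}$$

with known functions $u_{Qj}$ bounded by a constant times $1+|W|^2+|S|^2$. Estimate each such term by using a different observation for each expectation and averaging over all choices. Let $\hat\theta$ be the resulting unbiased estimator of $\theta_J$.

**Theorem 4.** If $s\ge d/4$, the estimator based on (11) satisfies $\hat\Sigma_u-\Sigma_u=O_P(n^{-1/2})$ uniformly over $\mathcal P(s,M)$.

The proof is in Appendix A.6.

### 3.4 A Lower Bound

**Theorem 5.** There are constants $M_0$ and $c>0$, depending only on $(s,d,p)$, such that for $M\ge M_0$ and all large $n$, every estimator $\tilde\Sigma$ satisfies

$$\sup_{\mathcal P_0(s,M)}\Pr\big(\|\tilde\Sigma-\Sigma_u\|\ge c\rho_n\big)\ge1/4 .$$

This remains true if $Z$ is known to be uniform.

Thus, for $M\ge M_0$, $\rho_n$ is the minimax rate over $\mathcal P_0(s,M)$. Over either class, uniform root-$n$ estimation is possible if and only if $s\ge d/4$. For the scalar $Z$ of CRCTK, a Hölder exponent of $1/4$ suffices.

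The proof, in Appendix A.7, reduces the problem to variance estimation in random-design regression. Its use of clusters of nearby design points follows Shen, Gao, Witten, and Han (2020).

## 4. SUMMARY

We have found the identified set of the measurement error variance in the varying-coefficient instrument model. For scalar $X$ this requires only Assumption 1, and for vector $X$ it also uses an exponential moment. Under Assumption 3, the threshold for root-$n$ estimation is $s=d/4$, and with a smooth design density the minimax rate is $\rho_n$ for every $s$.

The estimators are $U$-statistics of high order, and we make no claim about their efficiency or small-sample behavior. We have not determined the rate for rough designs when $s<d/4$. For the simpler problem of a constant regression variance, Aronow and Lopatto (2026) showed that roughness can slow the rate in that range.

## APPENDIX: PROOFS AND TECHNICAL DETAILS

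In A.1–A.3 we work conditionally on $Z=z$. Put $\tilde X=X-E(X|Z=z)$ and

$$\phi(t_0,t)=Ee^{i(t_0Y^\circ+t^T\tilde X)},\qquad k(t_0,t)=E\{\tilde Xe^{i(t_0Y^\circ+t^T\tilde X)}\}/\phi(t_0,t).$$

Near the origin, $k$ is continuously differentiable and $\nabla_t\log\phi=ik$. Also, $k(0,0)=0$, and the derivative of $k(0,t)$ at $t=0$ is $i\Sigma_x$.

A univariate distribution whose characteristic function agrees with an analytic function near 0 has an exponential moment (Lukacs 1970, sec. 7.1). A vector with an exponential moment has a real-analytic characteristic function, which is therefore nonzero on a dense set. Applying the first statement to each coordinate, and then the identity theorem, gives the following fact.

**(F)** If a characteristic function agrees near the origin with a function that is real-analytic on the whole space, then the two agree everywhere.

### A.1 Proof of Lemma 1

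By continuity, $\lambda\in\mathcal L$ if and only if $\lambda^T\Gamma_W=0$ on $\mathcal T$. The interchange argument used for (6) removes the $U$ contrast, so

$$\Gamma_W(\tau)=c(\tau)\,E\Big[(\tilde X_1-\tilde X_2-\tilde X_3+\tilde X_4)\,e^{i\{t_0Y_1^\circ+t_1^T(\tilde X_1+\tilde X_2)+t_2^TA(\tilde X_1+\tilde X_3)\}}\Big], \tag{A.1}$$

where $c(\tau)=\phi_U(t_1)^2\phi_\nu(t_2)^2\exp\{2i(t_1^TEW+t_2^TES)\}$.

For a basis $B$, write $\xi=B^T\tilde X$ and $R=(I-P)\tilde X$. Then $\tilde X$ is $R$ plus a linear function of $\xi$.

(a) Suppose that $B$ spans an inert subspace. The normal vector $\xi_1-\xi_2-\xi_3+\xi_4$ has mean 0 and is uncorrelated with $(\xi_1+\xi_2,\xi_1+\xi_3)$. The $\xi_j$ are jointly independent of the $(Y_j,R_j)$. Hence this contrast is independent of the exponential in (A.1), and $B^T\Gamma_W=0$.

(b) and (c). Suppose that $\mathcal L\ne\{0\}$, and let $B$ be a basis of it. Put $u=A^Tt_2$. Near the origin, (A.1) equals

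$$c(\tau)\,\phi(t_0,t_1+u)\,\phi(0,t_1)\,\phi(0,u)\,\{k(t_0,t_1+u)-k(0,t_1)-k(0,u)\},$$

and the scalar factors are nonzero. Since $A$ is nonsingular,

$$B^T\{k(t_0,t+u)-k(0,t)-k(0,u)\}=0$$

for all small $(t_0,t,u)$. Set $t_0=0$ and differentiate in $u$ at 0. This shows that $B^Tk(0,t)$ has the constant derivative $iB^T\Sigma_x$. Setting $u=0$ then gives

$$B^Tk(t_0,t)=iB^T\Sigma_xt\quad\text{near the origin}. \tag{A.2}$$

The characteristic function of $(Y^\circ,R,\xi)$ is $\psi(t_0,a,b)=\phi\{t_0,(I-P)^Ta+Bb\}$. Because $(I-P)\Sigma_xB=0$, (A.2) gives $\nabla_b\log\psi=-B^T\Sigma_xBb$. Therefore, near the origin,

$$\psi(t_0,a,b)=\psi(t_0,a,0)\exp(-b^TB^T\Sigma_xBb/2). \tag{A.3}$$

For $a=0$, the right side is real-analytic in $(t_0,b)$, because $Y^\circ$ is bounded. By (F), $\xi$ is normal and independent of $Y^\circ$, hence of $Y$. This proves (b).

Under Assumption 2, either $R=0$ or $R$ has an exponential moment. The right side of (A.3) is then real-analytic in all of its arguments, and (F) proves (c). ∎

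### A.2 Proof of Theorem 2

The case $\Delta=0$ is immediate, so let $\Delta\ne0$.

*A construction.* Suppose that (i) holds, and put $A'=\Sigma_{sw}(\Sigma_x-\Delta)^{-1}$. Then

$$A=A'(I-\Delta\Sigma_x^{-1}). \tag{A.4}$$

Define $P$ and $R$ from a basis $B$ of $\mathcal L$. By (i), $\Sigma_x^{-1}\Delta=BF$ for some matrix $F$. Hence $P\Delta P^T=\Delta$ and $\Delta\Sigma_x^{-1}(I-P)=0$. The second identity and (A.4) give $A'R=AR$.

By Lemma 1(c), $\tilde X=R+P\tilde X$, where $P\tilde X$ is normal and independent of $(Y,R)$. Let $\tilde X'=R+\zeta$, where $\zeta\sim\mathrm N\{0,P(\Sigma_x-\Delta)P^T\}$ is independent of $(Y,R)$. Then $\mathrm{var}(\tilde X')=\Sigma_x-\Delta$. Let $\phi'$ be the characteristic function of $(Y^\circ,\tilde X')$.

Each of $(\tilde X,A\tilde X)$ and $(\tilde X',A'\tilde X')$ is $(R,AR)$ plus a centered normal vector independent of $(Y,R)$. The covariance matrix of the second minus that of the first is block diagonal, with blocks $-\Delta$ and $\Omega(z)$. Consequently, for all arguments,

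$$\phi'(t_0,t_1+A'^Tt_2)=\phi(t_0,t_1+A^Tt_2)\exp\{t_1^T\Delta t_1/2-t_2^T\Omega(z)t_2/2\}. \tag{A.5}$$

Taking $t_2=0$ shows that $\phi'$ is measurable in $z$.

*Sufficiency.* Assume (i)–(iii). Define a structure with predictor $X'=E(W|Z)+\tilde X'$, slope $A'$, intercept $E(S-A'W|Z)$, and independent errors having the characteristic functions in (iii). These functions are twice differentiable with gradient 0 at the origin, so the new errors have mean 0 and finite variances. Thus Assumption 1 holds. By (A.5) and (ii), the new structure gives $(Y^\circ,W,S)$ the original conditional characteristic function. Its measurement error variance is $\Sigma_u+\Delta$.

*Necessity.* Consider an equivalent structure, marked by asterisks, with $\Sigma_u^*=\Sigma_u+\Delta$. Matching conditional covariance matrices shows that $\Sigma_x^*=\Sigma_x-\Delta$, which must be positive definite. It also shows that $A^*=\Sigma_{sw}(\Sigma_x-\Delta)^{-1}=A'$ and $\Omega(z)=\Sigma_\nu-\Sigma_\nu^*$. This proves (ii).

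Equation (6) holds in both structures, so $(A-A')\Gamma_W=0$. The algebraic identity (A.4) then gives $\Delta\Sigma_x^{-1}\Gamma_W=0$, which proves (i).

For $t$ near 0,

$$E\{(S-ES)e^{it^TW}\}\big/Ee^{it^TW}=A\,k(0,t), \tag{A.6}$$

and the same quantity equals $A'k^*(0,t)$. By (A.4) and (A.2),

$$k^*(0,t)=k(0,t)-\Delta\Sigma_x^{-1}k(0,t)=k(0,t)-i\Delta t .$$

Integrating gives $\phi^*(0,t)=\phi(0,t)e^{t^T\Delta t/2}=\phi'(0,t)$ near 0.

The function $\phi(0,\cdot)$ is real-analytic. For $p>1$ this follows from Assumption 2. For $p=1$, (i) and $\Delta\ne0$ force $X$ to be conditionally normal. By (F), $\phi^*(0,\cdot)=\phi'(0,\cdot)$ everywhere.

Now equate the characteristic functions of $W$ in the two structures, and then those of $S$, using (A.5). Cancel $\phi(0,t)$ and $\phi(0,A^Tt)$, each of which is nonzero on a dense set. By continuity, the functions in (iii) are the characteristic functions of $U^*$ and $\nu^*$. ∎

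### A.3 Proof of Corollary 2

If $\Sigma_u$ is identified, so is $A$. Equation (A.6) holds wherever its denominator is nonzero. It therefore determines $\phi(0,\cdot)$, and hence $\phi_U$, near the origin. Under (c), it determines $\phi_U$ everywhere, and $\phi_U$ has no zeros. Under (a), (F) determines $\phi_U$ everywhere, and $\phi_U$ is nonzero on a dense set. In both cases, dividing the conditional characteristic function of $(Y^\circ,W)$ by $\phi_U$ determines that of $(Y^\circ,X)$. Under (b), the same division determines it near the origin, and (F) extends it.

If $p=1$ and $\sigma_u^2$ is not identified, then $\mathcal L(Z)=\mathbb R$ almost surely, by Theorem 1. By Lemma 1(b), $Y$ is independent of $X$ given $Z$ in every equivalent structure. Its conditional distribution is thus the observed distribution of $Y$ given $Z$. ∎

### A.4 A Variance Bound

From now on, constants $C$ do not depend on $n$, on the functions $g_j$, or on the structure within the class considered. Put $\bar g=1+|W|^2+|S|^2$.

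**Lemma A.1.** Let Assumption 3(a) and (b) hold, and fix $r'$. Suppose that

$$|\omega(O_1,\dots,O_{r'})|\le C\int\prod_{j=1}^{r'}2^{l_jd}I\{Z_j\in Q_{l_j}(z)\}\,\bar g(O_j)\,dz .$$

Let $T$ be the average of $\omega$ over ordered tuples of distinct observations. Then $T-ET=\sum_{\mathcal I}T^{\mathcal I}$, where $\mathcal I$ runs over the nonempty subsets of $\{1,\dots,r'\}$, $T^{\mathcal I}$ is the corresponding Hoeffding component, and

$$E|T^{\mathcal I}|^2\le Cn^{-|\mathcal I|}\,2^{d(\sum_{\mathcal I}l_j-\max_{\mathcal I}l_j)}. \tag{A.7}$$

In particular, if $l_j\le J_0+k_j$ with $k_j\ge0$, then

$$\mathrm{var}(T)\le Cn^{-1}2^{d(\sum_jk_j-\max_jk_j)}. \tag{A.8}$$

*Proof.* Write $\omega-E\omega=\sum_{\mathcal I}\omega_{\mathcal I}$ for the Hoeffding decomposition. The function $\omega_{\mathcal I}$ has mean 0 in each of its arguments, and its second moment is at most that of $E(\omega|O_j,j\in\mathcal I)$. In its average $T^{\mathcal I}$, two terms are uncorrelated unless they use the same set of observations. Hence $E|T^{\mathcal I}|^2\le Cn^{-|\mathcal I|}E|\omega_{\mathcal I}|^2$.

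Let $j_*$ maximize $l_j$ over $\mathcal I$. Integrating out an argument not in $\mathcal I$ contributes a bounded factor. The remaining integrand vanishes unless $z\in Q_{l_{j_*}}(Z_{j_*})$. Since the cubes are nested,

$$|E(\omega|O_j,j\in\mathcal I)|\le C\bar g(O_{j_*})\prod_{j\in\mathcal I\setminus\{j_*\}}2^{l_jd}I\{Z_j\in Q_{l_j}(Z_{j_*})\}\,\bar g(O_j).$$

The right side has second moment at most $C\prod_{j\in\mathcal I\setminus\{j_*\}}2^{l_jd}$, which proves (A.7).

For (A.8), use $2^{J_0d}\le n$. The sum of all but the largest of a list of nonnegative numbers cannot decrease when an entry is increased or added. ∎

### A.5 Proof of Theorem 3

Put $f_j=f\mu_{g_j}$, so that $\theta=\int\prod_jf_j$. The $f_j$ and their products have bounded Hölder norms. The operator $K_l$ is bounded in the supremum norm and reproduces piecewise polynomials of degree $\ell$. Taylor's theorem therefore gives $\|K_lh-h\|_\infty\le C2^{-ls}\|h\|_s$.

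*Bias.* The sum of $ET_{\mathbf k}$ over all $\mathbf k\in\{0,\dots,\kappa\}^r$ is $\int\prod_jK_Jf_j$. Write $F_j=\prod_{j'\ne j}f_{j'}$. Expanding the product and using orthogonality,

$$\int\prod_jK_Jf_j-\theta=\sum_j\int(K_Jf_j-f_j)(F_j-K_JF_j)+O(2^{-2sJ})=O(2^{-2sJ}). \tag{A.9}$$

Terms are omitted from (10) only if $s<d/4$. An omitted $\mathbf k$ has at least three nonzero coordinates and $\sum_jk_j>\kappa$. Thus

$$|ET_{\mathbf k}|\le C\prod_{j:k_j>0}2^{-s(J_0+k_j)}\le C2^{-s(3J_0+\kappa)}=C2^{-2sJ}\,2^{-s(2J_0-J)}.$$

Here $2J_0-J\ge\{2/d-2/(4s+d)\}\log_2n-2$, and there are $O(\log^rn)$ omitted terms. Their total is $o(2^{-2sJ})$. Hence the bias of $\hat\theta$ is $O(n^{-4s/(4s+d)})$.

*Variance.* Expanding the differences of kernels shows that (A.8) applies to each $T_{\mathbf k}$.

Group the terms having at most two nonzero coordinates by the positions of those coordinates. Within a group, the sum telescopes to one statistic with kernel $K_J-K_{J_0}$ in those positions. The number of groups is bounded, and by (A.8) each has variance at most $Cn^{-1}2^{\kappa d}$.

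Every other $\mathbf k\in\Lambda$ has $\sum_jk_j-\max_jk_j\le(1-1/r)\kappa$. The standard deviations of these terms sum to at most

$$C(\kappa+1)^rn^{-1/2}2^{(1-1/r)\kappa d/2}\le Cn^{-1/2}2^{\kappa d/2}.$$

Since $n^{-1}2^{\kappa d}\le C\rho_n^2$, we conclude that $E|\hat\theta-\theta|^2\le C\rho_n^2$.

*The ratio.* By Minkowski's inequality, the same bound holds for $\hat N$ and $\hat D$. Let $\bar D=\int Df^r$, so that $\bar D\ge M^{-r}$. Then $\Pr(\hat D<\bar D/2)\le C\rho_n^2$. By (8) and the boundedness of $\Sigma_u$, we have $E\|\hat N-\hat D\Sigma_u\|^2\le C\rho_n^2$. The first assertion follows from

$$\hat\Sigma_u-\Sigma_u=(\hat N-\hat D\Sigma_u)/\hat D. \tag{A.10}$$

*Linear expansion.* If $s>d/4$, the bias is $o(n^{-1/2})$ and $2^{Jd}=o(n)$. By (A.7), the Hoeffding components of order at least 2 have second moment $o(n^{-1})$. The conditional mean of the kernel given its $j$th argument is

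$$g_j(O)\,K_J\Big(\prod_{j'\neq j}K_Jf_{j'}\Big)(Z),$$

which differs from $g_j(O)F_j(Z)$ by $O(2^{-sJ})$ in $L^2$. So $\hat\theta-\theta$ is the centered sample mean of $\sum_jg_j(O)F_j(Z)$, up to an error that is $o(n^{-1/2})$ in $L^2$, uniformly in the $g_j$.

Apply to $\sum_jg_j(O)F_j(Z)$ the sums and integrals that form $N-D\Sigma_u$, divide by $\bar D$, and call the real part $\eta(O)$. It is square integrable. Since $E\{\sum_jg_j(O)F_j(Z)|Z\}=rf^{r-1}\prod_j\mu_{g_j}$, equation (5) gives

$$E\{\eta(O)|Z\}=rf^{r-1}(N-D\Sigma_u)/\bar D=0 .$$

The expansion now follows from (A.10). ∎

### A.6 Proof of Theorem 4

The eigenvalues of $G_Q$ lie in $[1/M,M]$. Hence $w$ is bounded above and away from 0, uniformly in $n$. It does not depend on the $g_j$, so (8) applies.

Let $\bar K$ be the orthogonal projection in $L^2(f)$ onto piecewise polynomials of degree $\ell$ at level $J$. On $Q$ we have $\bar K\mu_{g_j}=b_Q^TG_Q^{-1}v_{Qj}$, so

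$$\theta_J=\int w\prod_j\bar K\mu_{g_j}.$$

The eigenvalue bounds make $\bar K$ bounded in the supremum norm. Therefore $\|\bar Kh-h\|_\infty\le C2^{-sJ}\|h\|_s$. Because $w/f$ is constant on each cube, $\bar Kh-h$ is orthogonal in $L^2(w)$ to the piecewise polynomials. The calculation (A.9), with $\mu_{g_j}$, $\bar K$, and $w\,dz$ in place of $f_j$, $K_J$, and $dz$, gives

$$\theta_J-\theta=O(2^{-2sJ})=O(n^{-1/2}).$$

The kernel that estimates (12) satisfies Lemma A.1 with $r'=1+rq$ and every $l_j=J=J_0$. By (A.8), $\mathrm{var}(\hat\theta)\le C/n$. The ratio argument of A.5 completes the proof. ∎

### A.7 Proof of Theorem 5

Let $Z$ be uniform on $[0,1]^d$ and $X_0$ uniform on $[0,1]^p$. Let $U_0$, $\nu$, and $\epsilon$ be standard normal, and take all five to be independent. With $e_1$ the first coordinate vector, set

$$Y=e_1^TX_0+\epsilon,\qquad S=X_0+\nu .$$

In the baseline structure, $X=X_0$ and $U=U_0$. No nonzero linear combination of $X_0$ is normal, so $D$ is a positive constant $D_0$.

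We use the squared Hellinger distance $\mathcal H^2=\int(\sqrt{p_1}-\sqrt{p_2})^2$. It is subadditive over products and is at most the chi-squared divergence, and $\mathcal H$ bounds the total variation distance (Tsybakov 2009, sec. 2.4). Suppose that two mixtures of sampling distributions have $\mathcal H\le1/2$, and that $e_1^T\Sigma_ue_1$ is constant within each, with values differing by $2\delta$. Any test between them has error probabilities summing to at least $1/2$. Every estimator therefore errs by at least $\delta$ with probability at least $1/4$ under some component.

*The case $s\ge d/4$.* Increase the variance of the first coordinate of $U_0$ by $c_1n^{-1/2}$, where $c_1\le1$. By (A.1), $D\ge e^{-2p}D_0$, so both structures lie in $\mathcal P_0(s,M)$ for large $M$. Even if $X_0$ is observed, the two $n$-sample distributions have $\mathcal H^2\le Cc_1^2$. Taking $c_1$ small gives the bound.

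*The case $s<d/4$.* Put $h=c_1n^{-2/(4s+d)}$ and $a=h^s\le1$. Let $\chi$ be an infinitely differentiable function that equals 1 on $[-1/2,1/2]^d$ and has support in $(-1,1)^d$. Let $\vartheta_j$, $j\in\mathbb Z^d$, be independent and uniform on $[0,2\pi]$, and define the random function

$$\gamma(z)=a\cos\Big\{\sum_j\vartheta_j\,\chi(z/h-j)\Big\}.$$

For each $z$, some $\vartheta_j$ has coefficient 1. Hence $\gamma(z)$ is distributed as $a\cos\Theta$, with $\Theta$ uniform on $[0,2\pi]$. We compare two hypotheses:

- Under $\mathsf H_0$, $X=X_0$ and $U=U_0+ae_1\cos\Theta$, with $\Theta$ drawn independently for each observation.
- Under $\mathsf H_1$, $\gamma$ is drawn once. Then $X=X_0+\gamma(Z)e_1$, $U=U_0$, $\alpha_0=-\gamma e_1$, and $A=I$.

The values of $e_1^T\Sigma_ue_1$ are $1+a^2/2$ and 1.

We first check that these structures lie in the class. The fourth moments are bounded. Under $\mathsf H_0$, each $\mu_g$ is a bounded constant. The added error multiplies (A.1) by a real factor of at least $\cos^2 1$, so $D\ge(\cos1)^{4p}D_0$.

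Under $\mathsf H_1$, (A.1) changes only by a factor of modulus 1, so $D=D_0$. Also, $\mu_g(z)=\Phi_g\{\gamma(z)\}$, where $\Phi_g(x)$ is $\exp(ixe_1^Tt_1)$ times a polynomial of degree at most 2 with bounded coefficients. For every $k\ge0$, the derivatives of order $k$ of $\gamma$, and hence of $\mu_g-\Phi_g(0)$, are bounded by $C_kh^{s-k}$. The increment of an $\ell$th derivative between $z$ and $z'$ is therefore at most

$$C\min(h^{s-\ell},\,h^{s-\ell-1}|z-z'|)\le C|z-z'|^{s-\ell}.$$

Thus all of the structures lie in $\mathcal P_0(s,M)$ for large $M$.

Revealing the $X_{0i}$ can only increase the distance between the hypotheses. It then suffices to consider the $Z_i$ and $V_i=e_1^T(W_i-X_{0i})$, because the remaining variables are independent of these and have the same distribution under both.

Condition on the design, and join $i$ and $i'$ when $|Z_i-Z_{i'}|_\infty\le2h$. Different connected components involve disjoint sets of the $\vartheta_j$, so their $V$'s are independent under both hypotheses. A component of size 1 has the same distribution under both.

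On a component of size $k\ge2$, each hypothesis gives a mixture of $\mathrm N(\beta,I_k)$, where $E\beta=0$ and $|\beta|^2\le ka^2$. With $\beta'$ an independent copy of $\beta$, the chi-squared divergence of this mixture from $\mathrm N(0,I_k)$ is

$$E\exp(\beta^T\beta')-1\le k^2a^4e^k/2 .$$

By the triangle inequality, the component contributes at most $2k^2a^4e^k$ to $\mathcal H^2$.

Put $v=(4h)^d$. Every component contains a spanning tree, and there are $k^{k-2}$ trees on $k$ labeled points. The expected number of components of size $k$ is thus at most

$$\binom nk k^{k-2}v^{k-1}\le ne^kk^{-2}(nv)^{k-1}.$$

Since $s<d/4$, we have $nv\to0$. Averaging over the design gives, for large $n$,

$$\mathcal H^2\le2a^4n\sum_{k\ge2}e^{2k}(nv)^{k-1}\le4e^4a^4n^2v=4^{d+1}e^4c_1^{4s+d}.$$

This is at most $1/4$ for small $c_1$. The two parameter values differ by $a^2/2=c_1^{2s}\rho_n/2$, which proves the theorem. ∎
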